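# Converse Z-theorems: the possible limits of stochastic equations

Claude

*Autonomous unpublished manuscript*

Consider $d\ge2$ equations $f(\theta)+n^{-1}\sum_{k\le n}\xi_k(\theta)=0$ in $d$ unknowns, where $f$ is continuous and one-to-one and the i.i.d. noise is asymptotically normal and stochastically equicontinuous at the root of $f$. We ask how a solution that is unique with probability tending to one can behave when no expansion of $f$ is assumed. Under a fixed non-atomic sampling law, every consistent sequence of symmetric statistics is such a solution, up to any prescribed errors. Every law occurs as a limit, at every rate. If the noise is linear in an $m$-dimensional vector whose law has an absolutely continuous component, the limits at a regularly varying rate of index $\rho$ are exactly the independent products $(\chi^2_m)^\rho V$. For smooth non-degenerate Gaussian noise of any rank they are exactly the products with $m=d$, provided that the expected number of solutions tends to one. In these last two settings a non-constant centred normal limit is possible if and only if $\rho\le 1/2$.

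*Keywords:* asymptotic distribution; convolution theorem; rate of convergence; stochastic equations; Takagi function; Z-estimators

## 1. Introduction

A limit theorem for the root of a stochastic equation usually rests on two kinds of assumption. The first kind is qualitative: the mean equation is uniquely solvable, and the noise obeys a central limit theorem and is equicontinuous. The second is an expansion of the mean function at its root.

An invertible derivative gives a normal limit at rate $\sqrt n$ (Huber 1967; van der Vaart 1995). Anisimov and Pflug (2000, Theorems 5.2 and 5.3) replace the derivative by a map that is homogeneous of degree $\beta$. For noise of finite variance their rate is $n^{1/(2\beta)}$, and their limit is the preimage of a normal vector under that map. Their basic qualitative assumption, the condition of separateness, asks only that $f(\theta)=y$ be uniquely solvable for small $y$. This suggests a converse question:

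*Which rates and which limit laws are compatible with the qualitative assumptions alone?*

For a single equation and regularly varying rates of positive index, the argument of Smirnov (1949) shows that only the homogeneous limits occur (see Remark 3.2). In higher dimensions, many non-standard limits have been derived from assumed expansions, for instance by Knight (1998), Radchenko (2008) and Eltzner and Huckemann (2019). Nakabayashi (2026) gives a Fréchet mean that has no non-degenerate limit under any scalar normalization. We know of no description of all the possibilities for $d\ge2$.

A related question is which estimators are Z-estimators at all. Barczy and Páles (2024) answer it for a scalar parameter, where the estimate from a pooled sample must lie between the estimates from its parts. They leave higher dimensions open. We answer an asymptotic version, in which the sampling law is fixed.

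Throughout, $\Theta\subseteq\mathbb R^d$ is an open region containing $0$, $f:\Theta\to\mathbb R^d$ is continuous, and $\xi_1,\xi_2,\dots$ are i.i.d. centred continuous random functions from $\Theta$ to $\mathbb R^d$. A bar denotes a sample mean. We study the equation

$$f_n(\theta):=f(\theta)+\bar\xi_n(\theta)=0. \tag{1.1}$$

Its solution set is $\boldsymbol\theta_n$. We write $\hat\theta_n$ for the solution when there is exactly one, and put $\hat\theta_n=0$ otherwise.

**Condition H.**

*(i) $f$ is one-to-one and $f(0)=0$.*

*(ii) $\xi_1(0)$ has covariance matrix $I$.*

*(iii) $\sqrt n\sup_{|\theta|\le\delta_n}|\bar\xi_n(\theta)-\bar\xi_n(0)|\to0$ in probability whenever $\delta_n\to0$.*

*(iv) $\bar\xi_n\to0$ in probability, uniformly on compact sets.*

By invariance of domain, (i) implies separateness. Parts (ii)–(iv) give conditions (5.8), (5.12) and (5.3) of Anisimov and Pflug. Only their expansion (5.7), with the conditions on its leading term, has been dropped.

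**Definition 1.1.** *Let $0<v_n\to\infty$. Equation (1.1) has the limit $\gamma$ at rate $v_n$ if $P\{\#\boldsymbol\theta_n=1\}\to1$ and $v_n\hat\theta_n\Rightarrow\gamma$.*

A rate is regularly varying of index $\rho$ if $v_{\lfloor\lambda n\rfloor}/v_n\to\lambda^\rho$ for every $\lambda>0$. Under Condition H, if $P\{\#\boldsymbol\theta_n=1\}\to1$ and $\hat\theta_n\to0$ in probability, then

$$\sqrt n\,f(\hat\theta_n)=-\sqrt n\,\bar\xi_n(0)+o_P(1)\Rightarrow N(0,I). \tag{1.2}$$

One might conclude from (1.2) that only the $d$ numbers $\bar\xi_n(0)$ matter. We show that for $d\ge2$ the remainder can carry the whole sample.

Section 2 constructs equations whose solution records the noise. In Section 3 we deduce that Condition H restricts neither the rate nor the law when $d\ge2$. Sections 4 and 5 determine all limits at regularly varying rates, first for non-singular noise of finite rank and then for smooth non-degenerate Gaussian noise with $\mathrm E\#\boldsymbol\theta_n\to1$. Normal limits are the subject of Section 6. Appendix A states the results we quote, and Appendix B proves an approximation lemma for homeomorphisms.

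## 2. Folded equations

Our first lemma provides a scalar equation, affine in a vector $y$, whose solution is usually unique and reveals the direction of $y$. It is a relative of Falconer's (1986) sets with prescribed projections. Here, however, we need a connected curve that most of the relevant hyperplanes meet just once. We use a function of Takagi type. The device of freezing such a function where its slope becomes small is familiar from the study of its level sets (Allaart 2011).

**Lemma 2.1.** *Let $K\subset\mathbb R^p\setminus\{0\}$ be compact and $0<\varepsilon<1$. There are a $C^\infty$ function $h:\mathbb R\to\mathbb R^p$ and a Borel function $u$ from $\mathbb R$ to the unit sphere of $\mathbb R^p$, both of period 1, with the following property. For each $y\in K$, and all $s$ outside a periodic set (depending on $y$) of measure at most $\varepsilon$ per period, the equation*

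$$t+\langle h(t),y\rangle=s \tag{2.1}$$

*has exactly one real solution $t$, and $\big|u(t)-y/|y|\big|<\varepsilon$.*

**Proof.** *Construction.* Choose $R$ with $R^{-1}\le|y|\le R$ on $K$. Put $\delta=\varepsilon/5$ and $c_0=\delta\varepsilon/(4R^2)$. Let $\omega_1,\dots,\omega_L$ be an $\varepsilon/8$-net of the unit sphere. Choose integers $0=N_0<N_1<\dots<N_L=N$ successively so that, with $M_l=1+N_{l-1}$,

$$M_l(1+M_l/c_0)(N_l-N_{l-1})^{-1/2}\le\delta/L. \tag{2.2}$$

Set $b_i=\delta\omega_l/R$ for $N_{l-1}<i\le N_l$, and

$$h_j(t)=\sum_{i=1}^j b_i\,2^{1-i}\operatorname{dist}(2^{i-1}t,\mathbb Z).$$

The slope of $h_j$ is $\sum_{i\le j}r_ib_i$, where the Rademacher functions $r_i$ are independent signs under Lebesgue measure on $[0,1]$. Put $W_l=\sum_{N_{l-1}<i\le N_l}r_i$.

Call a unit vector $e$ *compatible* with $t$ if $W_l(t)\langle e,\omega_l\rangle>0$ for every $l$ with $|\langle e,\omega_l\rangle|>\varepsilon/4$. If $|e-e'|\ge\varepsilon$, a net point $\omega_l$ nearest to $(e-e')/|e-e'|$ satisfies $\langle e,\omega_l\rangle>\varepsilon/4$ and $\langle e',\omega_l\rangle<-\varepsilon/4$. Hence two vectors compatible with the same $t$ are less than $\varepsilon$ apart. Let $u(t)$ be a compatible vector whenever there is one, chosen as a function of $(W_1,\dots,W_L)$, and a fixed unit vector otherwise.

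*Uniqueness.* Fix $y\in K$ and put $F_j(t)=t+\langle h_j(t),y\rangle$. Its slope

$$Z_j=1+\sum_{i\le j}r_i\langle b_i,y\rangle$$

is a random walk with steps of size at most $\delta$. Moreover,

$$F_N=F_j\ \text{ on }2^{-j}\mathbb Z,\qquad |F_N-F_j|\le\delta2^{-j}\ \text{ on }\mathbb R. \tag{2.3}$$

Let $\sigma$ be the first $j\le N$ with $Z_j\le\delta$, or $N$ if there is none. Then $Z_\sigma>0$.

This stopping time divides $\mathbb R$ into dyadic intervals of length $2^{-\sigma}$, which we call pieces. A piece is *dead* if $Z_\sigma\le\delta$ on it, and *live* otherwise. Let $F^*$ interpolate $F_N$ linearly between the endpoints of the pieces. By (2.3), $F^*=F_\sigma$ on each piece. Thus $F^*$ is an increasing homeomorphism with $F^*(t+1)=F^*(t)+1$, and it equals $F_N$ on live pieces.

For a dead piece $J$, (2.3) shows that $F_N(J)\cup F^*(J)$ lies in an interval of length $3\delta|J|$. Discard these intervals, whose measure is at most $3\delta$ per period. For every remaining $s$, the equation $F_N(t)=s$ has the single solution $(F^*)^{-1}(s)$, and this solution lies in a live piece.

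*Direction.* Suppose that $t\in[0,1]$ is interior to a live piece and that $y/|y|$ is not compatible with $t$. Then for some $l$ the number $c=\delta\langle\omega_l,y\rangle/R$ satisfies $|c|\ge c_0$ and $cW_l(t)\le0$. Hence $Z_{N_l}\le Z_{N_{l-1}}\le M_l$, and $t$ belongs to

$$B_l=\{t\in[0,1]:\ \sigma\ge N_l,\ 0<Z_{N_l}\le M_l\}.$$

Given the first $N_{l-1}$ signs, at most $1+M_l/c_0$ values of $W_l$ put $Z_{N_l}$ in $(0,M_l]$. Each value has probability at most $(N_l-N_{l-1})^{-1/2}$. The set $B_l$ consists of dyadic intervals of length $2^{-N_l}$, at whose endpoints $F^*=F_{N_l}$. By (2.2),

$$|F^*(B_l)|=\int_{B_l}Z_{N_l}\,dt\le M_l|B_l|\le\delta/L .$$

Discarding these images, for those $l$ with $|c|\ge c_0$, costs at most $\delta$ per period.

*Smoothing.* Let $h$ be the convolution of $h_N$ with an even mollifier of small support. Then $h=h_N$ outside a small neighbourhood $U$ of $2^{-N}\mathbb Z$. Both $F_N$ and the left side of (2.1) are $(1+N)$-Lipschitz. So their images of $U$ can be given total measure at most $\delta$ per period, uniformly in $y\in K$. Discard these too. In all we have discarded measure at most $5\delta=\varepsilon$. □

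For $d\le m\le\infty$, let $E_m$ be the space of real sequences $y$ with $m$ coordinates and $\|y\|=\sum_i2^{-i}|y_i|<\infty$. Write $\pi y=(y_1,\dots,y_d)$, and let $e_1$ be the first basis vector of $\mathbb R^d$. Given real functions $a_i$ on $\mathbb R^d$, consider the following equation in $w\in\mathbb R^d$:

$$w+\langle a(w),y\rangle e_1=\pi y,\qquad \langle a(w),y\rangle=\sum_i a_i(w)y_i. \tag{2.4}$$

**Lemma 2.2.** *Let $A\subset\mathbb R^d\setminus\{0\}$ be open, $\mu$ a finite Borel measure on $\pi^{-1}A$, $\tau:E_m\to\mathbb R^d$ a Borel map, and $\varepsilon>0$. There are functions $a_i\in C_c^\infty(A)$, all but finitely many of them zero, with*

$$|a_i(w)|\le2^{-i}\operatorname{dist}(w,A^c), \tag{2.5}$$

*and a Borel map $D:A\to\mathbb R^d$, such that the following holds. For all $y$ outside a set of $\mu$-measure at most $\varepsilon$, equation (2.4) has exactly one solution $w$ in $A$, and $|D(w)-\tau(y)|<\varepsilon$.*

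**Proof.** Continuous functions of finitely many coordinates are dense for convergence in $\mu$-measure. We may therefore assume that $m=p<\infty$ and that $\tau$ is continuous. Take a compact $K\subset\pi^{-1}A$ with $\mu(K^c)<\varepsilon/2$. Take $\kappa\in C_c^\infty(A)$ with $0\le\kappa\le1$ and $\kappa=1$ near $\pi K$.

The map $\Psi(w,e)=|w|e/|\pi e|$ is continuous near the compact set $\{(\pi y,y/|y|):y\in K\}$, and $\Psi(\pi y,y/|y|)=y$. Hence there is $\varepsilon'\in(0,1)$, with $\varepsilon'\mu(K)<\varepsilon/2$, such that for $y\in K$

$$|w-\pi y|<\varepsilon',\quad \big|e-y/|y|\big|<\varepsilon'\quad\Longrightarrow\quad|\tau(\Psi(w,e))-\tau(y)|<\varepsilon .$$

Take $h$ and $u$ from Lemma 2.1 for $K$ and $\varepsilon'$. For $c\in[0,1]$ and large $J$ put

$$a(w)=J^{-1}\kappa(w)h(Jw_1+c),\qquad D(w)=\tau\big(\Psi(w,u(Jw_1+c))\big),$$

with $D=0$ where $\Psi$ is undefined.

If $J$ is large enough, independently of $c$, then (2.5) holds. In addition, for $y\in K$ every solution of (2.4) has $|w-\pi y|<\varepsilon'$ and $\kappa(w)=1$. The same is true if $\kappa$ is replaced by 1 in the equation. Thus (2.4) is equivalent to $w_i=y_i$ for $2\le i\le d$, together with (2.1) for $t=Jw_1+c$ and $s=Jy_1+c$.

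For each $y\in K$, the shifts $c$ for which $s$ is exceptional have measure at most $\varepsilon'$. By Fubini's theorem, there is a $c$ for which the exceptional $y\in K$ have $\mu$-measure less than $\varepsilon/2$. □

## 3. Arbitrary limits

We shall apply Lemma 2.2 on a sequence of annuli, each of which matters for only finitely many sample sizes.

Let $x_n$ be random vectors in $\mathbb R^d$ with $x_n\to0$ in probability and $P\{x_n=0\}\to0$. Choose radii $1>R_1>R_2>\dots\to0$ that are not atoms of any $|x_n|$, and put

$$A_j=\{R_{j+1}<|x|<R_j\},\qquad I_j=\{n:P\{x_n\in A_j\}>2^{-j}\}. \tag{3.1}$$

Every $I_j$ is finite.

**Lemma 3.1.** *If events $B_n$ satisfy $P(B_n\cap\{x_n\in A_j\})\le2^{-j}$ for all $j$ and all $n\in I_j$, then $P(B_n)\to0$.*

**Proof.** We have

$$P(B_n)\le P\{x_n=0\}+P\{|x_n|\ge R_1\}+\sum_j\min\big(2^{-j},P\{x_n\in A_j\}\big).$$

The sum tends to zero by dominated convergence. □

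**Theorem 3.1.** *Let $2\le d\le m\le\infty$. Let $Y_k$ be i.i.d. in $E_m$, with centred coordinates of variance at most one, and let $\pi Y_1$ have covariance $I$. Suppose that $\tau:E_m\to\mathbb R^d$ is Borel and that $T_n=\tau(\bar Y_n)\to0$ in probability. Let $\varepsilon_n>0$ be arbitrary.*

*Then there are a homeomorphism $f$ of $\mathbb R^d$ and surjective linear maps $G(\theta):E_m\to\mathbb R^d$, with $G(0)=\pi$, such that (1.1) with $\xi_k(\theta)=G(\theta)Y_k$ satisfies Condition H and*

$$P\{\#\boldsymbol\theta_n=1,\ |\hat\theta_n-T_n|<\varepsilon_n\}\to1. \tag{3.2}$$

*The functions $f$ and $\xi_k$ are $C^\infty$ away from the origin. If $m=d$, one can take $G\equiv I$.*

**Proof.** We may assume that $\varepsilon_n\to0$. Put $y_n=-\bar Y_n$ and $x_n=\pi y_n$. Then

$$\mathrm E\|y_n\|\le n^{-1/2}, \tag{3.3}$$

and $P\{x_n=0\}\to0$ by the central limit theorem. Define $A_j$ and $I_j$ by (3.1).

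Apply Lemma 2.2 on $A_j$ to the map $y\mapsto\tau(-y)$. For $\mu$ take the sum of the laws of $y_n$, $n\in I_j$, restricted to $\pi^{-1}A_j$. For $\varepsilon$ take the least of $2^{-j}$ and the numbers $\varepsilon_n/2$, $n\in I_j$. Piece together the resulting functions $a$ and $D$, setting them to zero outside the annuli. Near any $w\ne0$ only finitely many $a_i$ are non-zero, and by (2.5)

$$|\langle a(w),y\rangle|\le\min(1,|w|)\,\|y\|. \tag{3.4}$$

Suppose that $\|y\|<1$, $\pi y\in A_j$, and $w$ solves (2.4). If $w$ were in no annulus we would have $w=\pi y$, which is impossible. If $w\in A_i$, then (2.5) gives $|w-\pi y|<\operatorname{dist}(w,A_i^c)$, so $i=j$. Hence all solutions lie in $A_j$.

Lemma 3.1 and (3.3) now show that, with probability tending to one, equation (2.4) with $y=y_n$ has exactly one solution $w_n$. This solution lies in the same annulus as $x_n$ and satisfies $|D(w_n)-T_n|<\varepsilon_n/2$. Put $w_n=x_n$ on the exceptional event.

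It follows that $w_n\to0$ and $D(w_n)\to0$ in probability, and that $P\{w_n=0\}\to0$. Lemma B.1 gives a homeomorphism $g$ fixing $0$, which is a diffeomorphism elsewhere, such that $|g(w_n)-D(w_n)|<\varepsilon_n/2$ with probability tending to one. Set

$$f=g^{-1},\qquad G(\theta)y=\pi y-\langle a(f(\theta)),y\rangle e_1 .$$

The substitution $w=f(\theta)$ turns (1.1) into (2.4) with $y=y_n$, which proves (3.2). Continuity of $\xi_k$ at $0$ and Condition H follow from (3.3) and (3.4). The first $d$ columns of $G(\theta)$ have determinant $1-a_1(f(\theta))\ge1/2$, so $G(\theta)$ is surjective.

If $m=d$, take $a=0$ and apply Lemma B.1 directly to $w_n=-\bar Y_n$ and $D(w)=\tau(-w)$. □

**Theorem 3.2.** *Let $d\ge2$, and let $X_k$ be i.i.d. with a non-atomic law on a standard Borel space. Let $T_n=T_n(X_1,\dots,X_n)$ be symmetric Borel statistics in $\mathbb R^d$ with $T_n\to0$ in probability, and let $\varepsilon_n>0$.*

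*Then there is a function $\psi(x,\theta)$, Borel in $x$, continuous in $\theta$ and independent of $n$, such that the equation*

$$\frac1n\sum_{k=1}^n\psi(X_k,\theta)=0$$

*satisfies Condition H and (3.2). The function $\zeta=\psi(\cdot,0)$ may be prescribed, subject to $\zeta(X_1)$ having mean zero and covariance $I$.*

**Proof.** Let $C_1,C_2,\dots$ be a countable algebra generating the Borel sets, and put

$$Y(x)=\big(\zeta(x),\ 1_{C_1}(x)-P\{X_1\in C_1\},\ 1_{C_2}(x)-P\{X_1\in C_2\},\dots\big).$$

The mean of $Y$ over a finite set of distinct points determines the uniform distribution on that set. It therefore determines the set itself, including its size.

Identify the sample space with a Borel subset of $\mathbb R$. Taking the mean of $Y$ is then an injective Borel map from the disjoint union $\bigcup_n\{x_1<\dots<x_n\}$ into $E_\infty$. By the Lusin–Souslin theorem it has a Borel image and a Borel inverse. The observations are almost surely distinct and $T_n$ is symmetric. Hence a single Borel map $\tau$ satisfies $T_n=\tau(\bar Y_n)$ almost surely for all $n$, where $Y_k=Y(X_k)$.

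Apply Theorem 3.1 and put $\psi(x,\theta)=f(\theta)+G(\theta)Y(x)$. □

**Corollary 3.1.** *Let $d\ge2$. For every random vector $\gamma$ in $\mathbb R^d$ and every sequence $0<v_n\to\infty$, some equation satisfying Condition H has the limit $\gamma$ at rate $v_n$. The noise can be taken Gaussian and non-degenerate at every $\theta$, with $f$ and $\xi_k$ of class $C^\infty$ away from the origin.*

**Proof.** Let $Y_1$ have infinitely many independent standard normal coordinates. Almost surely $p^{-1}\sum_{i\le p}\bar Y_{n,i}^2\to1/n$ as $p\to\infty$, so $n$ is a Borel function of $\bar Y_n$. Choose a Borel map $\Gamma$ carrying $N(0,1)$ to the law of $\gamma$. Apply Theorem 3.1 to $T_n=\Gamma(\sqrt n\,\bar Y_{n,1})/v_n$, with $\varepsilon_n=1/(nv_n)$. □

**Remark 3.1.** In Theorem 3.2 the function $\psi$ depends on the sampling law. Relation (3.2) extends automatically to contiguous alternatives, but nothing is claimed under other laws.

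**Remark 3.2.** The assumption $d\ge2$ is needed. Let $d=1$, and suppose that Condition H holds and that the limit is $\gamma$ at a regularly varying rate of index $\rho>0$. We may take $f$ increasing. With $\Phi$ the standard normal distribution function, (1.2) gives

$$P\{v_n\hat\theta_n\le t\}=\Phi\big(\sqrt nf(t/v_n)\big)+o(1).$$

So $\sqrt nf(t/v_n)$ tends to $H(t)=\Phi^{-1}(P\{\gamma\le t\})$ at continuity points. Replacing $n$ by $\lfloor\lambda n\rfloor$ and using monotonicity gives $H(t)=\sqrt\lambda\,H(\lambda^{-\rho}t)$. Hence $\gamma$ has the law of $c_+(Z^+)^{2\rho}-c_-(Z^-)^{2\rho}$, where $Z$ is standard normal and $c_\pm\ge0$. This is Smirnov's (1949) argument for quantiles.

## 4. Noise of finite rank

The equation in Corollary 3.1 recovers the sample size exactly from infinitely many averages. From $m$ averages with a non-singular law, the sample size can be recovered only up to a $\chi^2_m$ factor. We show that this is the only restriction on the limit.

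Let $\mathcal L(m,\rho)$ be the class of laws on $\mathbb R^d$ of the products

$$S^\rho V,\qquad S\sim\chi_m^2,\quad V\text{ any random vector independent of }S .$$

**Theorem 4.1.** *Let $2\le d\le m<\infty$. Let $Y_k$ be i.i.d. in $\mathbb R^m$, with mean zero, covariance $I$ and a law having a non-zero absolutely continuous component. Let $v_n\to\infty$ be regularly varying of index $\rho\ge0$. The following are equivalent:*

*(i) Some equation satisfying Condition H, with noise $\xi_k(\theta)=G(\theta)Y_k$ for a matrix function $G$, has the limit $\gamma$ at rate $v_n$.*

*(ii) The law of $\gamma$ belongs to $\mathcal L(m,\rho)$.*

*If $m=d$, every law in (ii) is obtained with $G\equiv I$.*

**Remark 4.1.** The finite-variance limits of Anisimov and Pflug have $m=d$ and $\rho=1/(2\beta)$, with $V$ confined to a star-shaped hypersurface. Theorem 4.1 keeps the radial factor and allows any $V$.

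The class $\mathcal L(m,0)$ contains all laws. For $\rho>0$ the classes increase strictly with $m$. Indeed, $\chi^2_m$ is the product of $\chi^2_{m+1}$ and an independent beta variable. On the other hand, every member of $\mathcal L(m,\rho)$ satisfies $P\{|\gamma|\le t\}\ge ct^{m/(2\rho)}$ for some $c>0$ and all small $t$, whereas $(\chi^2_{m+1})^\rho e_1$ does not.

The necessity of (ii) is a multiplicative analogue of Hájek's convolution theorem, with the sample size as the parameter. We use the change of measure behind Le Cam's third lemma (see van der Vaart 1998, Chapters 6 and 8). From now on $n'=\lfloor\lambda n\rfloor$.

**Definition 4.1.** *A sequence $\hat\theta_n$ has $m$ degrees of freedom if there are random variables $q_n\ge0$ with $nq_n\Rightarrow\chi^2_m$ such that*

$$\mathrm E\,\phi_n(\hat\theta_{n'},nq_{n'})-\lambda^{m/2}\,\mathrm E\big[\phi_n(\hat\theta_n,nq_n)e^{-(\lambda-1)nq_n/2}\big]\to0 \tag{4.1}$$

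*for all $\lambda,b>0$ and all Borel functions with $0\le\phi_n(\theta,s)\le1_{\{s\le b\}}$.*

**Lemma 4.1.** *Suppose that $\hat\theta_n$ has $m$ degrees of freedom and that $v_n\hat\theta_n\Rightarrow\gamma$.*

*(i) Every subsequence has a further subsequence along which $(v_n\hat\theta_n,nq_n)\Rightarrow(\gamma,S)$ and, for every $\lambda>0$, the law of $v_n\hat\theta_{n'}$ converges to*

$$Q_\lambda(B)=\lambda^{m/2}\,\mathrm E\big[e^{-(\lambda-1)S/2};\,\gamma\in B\big]. \tag{4.2}$$

*(ii) If $v_n$ is regularly varying of index $\rho$, then $S^{-\rho}\gamma$ is independent of $S$. In particular, the law of $\gamma$ belongs to $\mathcal L(m,\rho)$.*

**Proof.** The pairs are tight, so we may pass to a convergent subsequence. Use (4.1) with $\phi_n(\theta,s)=\phi(v_n\theta,s)$, where $\phi$ is continuous with compact support. It shows that the law of $(v_n\hat\theta_{n'},nq_{n'})$ converges vaguely to the law of $(\gamma,S)$ weighted by $\lambda^{m/2}e^{-(\lambda-1)S/2}$. This weight has mean one because $S\sim\chi^2_m$. The convergence is therefore weak, which proves (i).

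In case (ii), $Q_\lambda$ is the law of $\lambda^{-\rho}\gamma$. Let $M(du,ds)$ be $e^{s/2}$ times the law of $(\gamma,S)$. For bounded Borel $\phi$, (4.2) reads

$$\int\phi(u)e^{-\lambda s/2}\,dM=\lambda^{-m/2}\,\mathrm E\phi(\lambda^{-\rho}\gamma).$$

Replacing $\phi(u)$ by $\phi(c^\rho u)$ and $\lambda$ by $c\lambda$ multiplies the right side by $c^{-m/2}$. By uniqueness of Laplace transforms, the image of $M$ under $(u,s)\mapsto(c^\rho u,cs)$ is $c^{-m/2}M$. Consequently

$$M\{s^{-\rho}u\in B,\ s\le c\}=c^{m/2}M\{s^{-\rho}u\in B,\ s\le1\}.$$

So $M$ is a product measure in the coordinates $(s^{-\rho}u,s)$, and the same is true of $e^{-s/2}M$. □

**Proof of Theorem 4.1.** Assume (i), and put $q_n=|\bar Y_n|^2$. The pair $(\hat\theta_n,q_n)$ is a Borel function of $\bar Y_n$, and this function does not depend on $n$. By (A1) of Appendix A, the law of $\bar Y_n$ may be replaced by $N(0,I/n)$ with an error that vanishes in total variation. The density of $N(0,I/n')$ with respect to $N(0,I/n)$ is $(n'/n)^{m/2}e^{-(n'-n)|y|^2/2}$. This gives (4.1). Thus $\hat\theta_n$ has $m$ degrees of freedom, whatever the rate, and Lemma 4.1 yields (ii).

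Conversely, let $\gamma=S^\rho V$. Since $m\ge2$, there is a Borel map $\Gamma$ carrying the uniform law on the unit sphere of $\mathbb R^m$ to the law of $V$. With $v_0=1$ and $\tau(0)=0$, put

$$\tau(y)=\Gamma(y/|y|)\big/v_{\lfloor|y|^{-2}\rfloor}.$$

If $Z\sim N(0,I_m)$, then $v_n\tau(Z/\sqrt n)\to|Z|^{2\rho}\Gamma(Z/|Z|)$ almost surely, and this limit has the law of $\gamma$. By (A1), $v_n\tau(\bar Y_n)\Rightarrow\gamma$. Theorem 3.1 with $\varepsilon_n=1/(nv_n)$ gives (i) and the last assertion. □

## 5. Gaussian noise

The folds of Section 2 create additional solutions only with small probability, but then they may create very many. If uniqueness is also required in mean, Gaussian noise of any rank produces no more limits than additive noise does.

**Condition G.** *The noise is Gaussian, the covariance $\Sigma(\theta)$ of $\xi_1(\theta)$ is invertible for every $\theta$, the functions $f$ and $\xi_1$ are $C^2$ on $\Theta\setminus\{0\}$, and $\mathrm E\#\boldsymbol\theta_n\to1$.*

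**Theorem 5.1.** *Under Conditions H and G, $\hat\theta_n$ has $d$ degrees of freedom. If $d\ge2$ and $v_n\to\infty$ is regularly varying of index $\rho\ge0$, the limit laws at rate $v_n$ of equations satisfying H and G are exactly the members of $\mathcal L(d,\rho)$.*

**Proof.** The second assertion follows from the first, from Lemma 4.1, and from Theorem 4.1 with $m=d$, Gaussian $Y_k$ and $G\equiv I$. The equation constructed there is smooth away from $0$ and always has exactly one solution. We prove the first assertion in three steps.

*The solution has a fixed index.* Since $f$ is one-to-one, its Brouwer degree over small balls about $0$ is a constant $\iota=\pm1$. Choose $\delta_n\to0$ so slowly that $\sqrt n\min_{|\theta|=\delta_n}|f(\theta)|\to\infty$. By Condition H, $|\bar\xi_n|<|f|$ on this sphere with probability tending to one. On that event $f_n$ has degree $\iota$ over the ball, and hence a zero inside it.

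Let $\Omega_n$ be the event that this inequality holds and $\#\boldsymbol\theta_n=1$. Since $\mathrm E\#\boldsymbol\theta_n\to1$,

$$P(\Omega_n)\to1,\qquad \mathrm E[\#\boldsymbol\theta_n;\Omega_n^c]\to0. \tag{5.1}$$

Almost surely $f_n(0)\neq0$ and, by (A2), all zeros are non-degenerate. Thus $\operatorname{sign}\det\nabla f_n(\hat\theta_n)=\iota$ on $\Omega_n$.

Put $q(\theta)=f(\theta)^{\mathrm T}\Sigma(\theta)^{-1}f(\theta)$ and $q_n=q(\hat\theta_n)$. The covariance $\Sigma$ is continuous and $\Sigma(0)=I$, so (1.2) gives $nq_n\Rightarrow\chi_d^2$.

*The signed intensity is polynomial in $1/n$, up to an explicit factor.* For large $n$ define

$$\nu_n(\phi)=\iota\,\mathrm E\sum_{\theta\in\boldsymbol\theta_n}\phi(\theta)\operatorname{sign}\det\nabla f_n(\theta).$$

By (5.1),

$$\sup_{|\phi|\le1}\big|\nu_n(\phi)-\mathrm E\phi(\hat\theta_n)\big|\to0. \tag{5.2}$$

The process $f_n$ has the law of $f+n^{-1/2}\xi_1$. By Gaussian regression, the conditional law of $\nabla f_n(\theta)$ given $f_n(\theta)=0$ is that of $B_\theta+n^{-1/2}W_\theta$. Here $B_\theta$ is deterministic, $W_\theta$ is centred Gaussian, and neither depends on $n$. Odd moments of $W_\theta$ vanish, so the Rice formula (A2) gives

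$$\nu_n(\phi)=n^{d/2}\int\phi(\theta)\,e^{-nq(\theta)/2}\,c(\theta,1/n)\,d\theta, \tag{5.3}$$

where $c(\theta,\cdot)$ is a polynomial of degree at most $d$ whose coefficients do not depend on $n$.

*The polynomial is asymptotically constant.* Let $0\le\phi_n(\theta,s)\le1_{\{s\le b\}}$, and put

$$\Pi_n(t)=n^{d/2}\int\phi_n(\theta,nq(\theta))\,c(\theta,t/n)\,d\theta .$$

Absolute convergence in (5.3) shows that $c(\cdot,1/k)$ is integrable on $\{nq\le b\}$ for every large integer $k$. By interpolation, so are the coefficients of $c$. Hence $\Pi_n$ is a polynomial of degree at most $d$.

For each $\lambda>0$, (5.2) and (5.3) give

$$\Pi_n(n/n')=\lambda^{-d/2}\,\mathrm E\big[\phi_n(\hat\theta_{n'},nq_{n'})\,e^{\lambda nq_{n'}/2}\big]+o(1). \tag{5.4}$$

Since $\lambda nq_{n'}\Rightarrow S\sim\chi^2_d$, every limit point of the right side lies between $0$ and

$$\lambda^{-d/2}\,\mathrm E[e^{S/2};S\le\lambda b]=C_d\,b^{d/2}.$$

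This bound does not depend on $\lambda$.

Using $d+1$ values of $\lambda$, we see that the coefficients of $\Pi_n$ are bounded. Every subsequential limit of $\Pi_n$ is then a polynomial that is bounded on $(0,\infty)$, and hence a constant. Therefore $\Pi_n(n/n')-\Pi_n(1)\to0$.

Now fix $\lambda$ and apply this conclusion to $\phi_n(\theta,s)e^{-\lambda s/2}$ in place of $\phi_n$. By (5.4), the result is (4.1) with $m=d$. □

## 6. Normal limits

For normal limits, the upper bound on the rate needs no regular variation.

**Theorem 6.1.**

*(i) Suppose that the noise has the finite-rank form of Theorem 4.1, or that Conditions H and G hold. If the equation has a non-constant normal limit at rate $v_n$, then*

$$\limsup_n\ v_n/v_{\lfloor n/2\rfloor}\le\sqrt2,\qquad\text{and hence}\qquad v_n\le n^{1/2+o(1)} .$$

*(ii) Let $d\ge2$. In each of these two settings, every centred normal law is the limit of some equation at every regularly varying rate $v_n\to\infty$ of index $\rho\in[0,1/2]$.*

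**Proof.** (i) In both settings $\hat\theta_n$ has $m$ degrees of freedom for some finite $m$. Its projections inherit this property, so we may assume that $\gamma$ is scalar with variance $\sigma^2>0$.

Take a subsequence along which the ratio tends to its upper limit, and refine it as in Lemma 4.1(i). Each $Q_\lambda$ is equivalent to the law of $\gamma$, and so is non-degenerate. By convergence of types, $v_{n'}/v_n$ tends along this subsequence to some $\varphi(\lambda)\in(0,\infty)$, and $Q_\lambda$ is the law of $\gamma/\varphi(\lambda)$.

By (4.2) and Hölder's inequality, the function

$$\lambda\mapsto R^{-2}\log\big(\lambda^{-m/2}Q_\lambda\{|u|>R\}\big)$$

is convex. As $R\to\infty$ it tends to $-\varphi(\lambda)^2/(2\sigma^2)$. Thus $\varphi^2$ is positive and concave on $(0,\infty)$, with $\varphi(1)=1$. It follows that $\varphi(1/2)^2\ge1/2$, which is the first bound. The second follows by iteration.

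(ii) By Theorems 4.1 and 5.1 and Remark 4.1, it suffices to show that $N(0,I_d)\in\mathcal L(d,\rho)$, since this class is closed under linear maps. Let $S\sim\chi_d^2$. By (A3) there is an independent $W>0$ such that $S^{2\rho}W\sim\chi^2_d$. If $U$ is uniform on the unit sphere and independent of $(S,W)$, then $S^\rho\sqrt W\,U\sim N(0,I_d)$. □

**Example 6.1.** Let $Y_k$ be standard normal in the plane, and consider the moment equation $f(\theta)=\bar Y_n$. There is a homeomorphism $f$ for which $n^{1/3}\hat\theta_n\Rightarrow N(0,I)$, and another for which $\sqrt n(\log n)\hat\theta_n\Rightarrow N(0,I)$. There is none for which $n\hat\theta_n\Rightarrow N(0,I)$.

Corollary 3.1 does provide a Gaussian equation with this last limit. It satisfies Condition H and has exactly one solution with probability tending to one. By Theorem 6.1, its noise has infinite rank and its expected number of solutions does not tend to one.

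## Appendix A: Results quoted

**(A1)** If $Y_k$ are i.i.d. in $\mathbb R^m$, with mean zero, covariance $I$ and a non-zero absolutely continuous component, then the law of $\sqrt n\,\bar Y_n$ converges to $N(0,I)$ in total variation. This is due to Prokhorov (1952); for the multivariate form see Bally and Caramellino (2016).

**(A2)** Let $F$ be a Gaussian field with $C^2$ paths from an open subset of $\mathbb R^d$ to $\mathbb R^d$, and suppose that each $F(\theta)$ has a density $p_\theta$. Then almost surely $\det\nabla F\ne0$ at every zero. If the expected number of zeros is finite, then for bounded Borel $\phi$

$$\mathrm E\sum_{F(\theta)=0}\phi(\theta)\operatorname{sign}\det\nabla F(\theta)=\int\phi(\theta)\,\mathrm E[\det\nabla F(\theta)\mid F(\theta)=0]\,p_\theta(0)\,d\theta,$$

and the integral converges absolutely. See Azaïs and Wschebor (2009, Theorems 6.2 and 6.4 and Proposition 6.5). Their continuous weights extend to the present ones by bounded convergence and a monotone class argument.

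**(A3)** The logarithm of a gamma variable $S$ is self-decomposable (Shanbhag and Sreehari 1977). Thus for each $a\in[0,1]$ there is $W>0$, independent of $S$, such that $S^aW$ has the law of $S$.

## Appendix B: Approximation by homeomorphisms

Approximation of measurable maps by homeomorphisms in dimension at least two goes back to Goffman (1953). We need a version for a sequence of laws concentrating at a point.

**Lemma B.1.** *Let $d\ge2$, let $w_n$ be random vectors in $\mathbb R^d$, and let $D:\mathbb R^d\to\mathbb R^d$ be Borel. Suppose that $w_n\to0$ and $D(w_n)\to0$ in probability, and that $P\{w_n=0\}\to0$. For any $\varepsilon_n>0$ there is a homeomorphism $g$ of $\mathbb R^d$, fixing $0$ and restricting to a $C^\infty$ diffeomorphism of $\mathbb R^d\setminus\{0\}$, such that*

$$P\{|g(w_n)-D(w_n)|<\varepsilon_n\}\to1 .$$

**Proof.** Choose positive $\alpha_n\to0$ and $\beta_n\to0$ with $P\{|D(w_n)|>\alpha_n\}\to0$ and $P\{|w_n|<\beta_n\}\to0$. The function $\alpha(r)=\sup\{\alpha_n:\beta_n\le r\}$ tends to zero with $r$, and $|D(w_n)|\le\alpha(|w_n|)$ with probability tending to one. Redefine $D(w)=0$ wherever $|D(w)|>\alpha(|w|)$. We may thus assume that $D(w)\to0$ as $w\to0$.

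*Discretization.* Define $A_j$ and $I_j$ by (3.1), with $x_n=w_n$. Let $\mu_j$ be the sum of the laws of $w_n$, $n\in I_j$. Let $\eta_j$ be the least of $2^{-j}$ and the numbers $\varepsilon_n$, $n\in I_j$. By Lusin's theorem, $D$ is continuous on some compact $K_j\subset A_j$ with $\mu_j(A_j\setminus K_j)<2^{-j-1}$.

Take a cubic grid with $\mu_j$-null faces. Make it so fine that each open cell meeting $K_j$ lies in $A_j$, and that $D$ oscillates by less than $\eta_j/4$ on the part of $K_j$ in the cell. In each such cell choose a closed cube $Q$, so that the total mass lost is less than $2^{-j-1}$. Choose also a point $c\in Q$, and a point $b$ with $|D-b|<\eta_j/2$ on the part of $K_j$ in the cell.

Enumerate these triples, over all $j$, as $(Q_i,c_i,b_i)$. Each annulus contributes finitely many, so $c_i\to0$ and $b_i\to0$. Each point can be chosen from an open set. We can therefore make the norms $|c_i|$ distinct, and the norms $|b_i|$ distinct and positive.

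*Moving the points.* Since $d\ge2$, there are unit vectors $u_i$ lying in pairwise disjoint open convex cones $C_i$. The group $SO(d)$ is connected and transitive on the sphere, and our norms accumulate only at $0$. Hence there are smooth maps $O_1,O_2:(0,\infty)\to SO(d)$ with

$$O_1(|c_i|)c_i=|c_i|u_i,\qquad O_2(|b_i|)\,|b_i|u_i=b_i .$$

The twists $g_k(w)=O_k(|w|)w$, $k=1,2$, preserve norms. They are diffeomorphisms away from $0$ and extend to homeomorphisms fixing $0$.

For each $i$ take a diffeomorphism that moves $|c_i|u_i$ to $|b_i|u_i$ and has compact support in the connected open set

$$C_i\cap\{0<|w|<2\max(|b_i|,|c_i|)\}.$$

These supports are disjoint and shrink to $0$. The maps therefore combine into a homeomorphism $g_3$ that fixes $0$ and is a diffeomorphism elsewhere. The composition $g_0=g_2\circ g_3\circ g_1$ sends every $c_i$ to $b_i$.

*Contracting the cubes.* Suppose that $Q_i\subset A_j$. Multiply the vector field $c_i-w$ by a smooth cut-off that equals one on $Q_i$ and has compact support in its cell. After a long enough time, the flow carries $Q_i$ into the open set $\{w:|g_0(w)-b_i|<\eta_j/2\}$. These flow maps combine into a homeomorphism $g_4$ that preserves each annulus and is a diffeomorphism away from $0$.

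Put $g=g_0\circ g_4$. Then $|g-D|<\eta_j$ on $A_j$, outside a set of $\mu_j$-measure at most $2^{-j}$. Lemma 3.1 completes the proof. □
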